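# Every Random Sampling Scheme Has a Minimal Degree: Sharp Matrix Chernoff Asymptotics for Low-Rank Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When pairs of items are sampled uniformly, the Fiedler value of the comparison graph agrees to first order with its minimal degree. We show that this is an instance of a general law. For any deterministic symmetric $n\times n$ matrix plus a sum of independent bounded symmetric matrices of rank $n^{o(1)}$, there is a *deterministic* orthonormal basis in which the smallest diagonal entry approximates the smallest eigenvalue. Both are given by a min–max formula involving only scalar Laplace transforms, with an error of smaller order than the matrix Bernstein bound. No symmetry or independence of entries is required, and the statement fails at rank $n^{\alpha}$ for every $\alpha>0$. This determines the leading constant in the stability of HodgeRank under nonuniform, batched and two-stage sampling. It also determines the constant, design by design, in the $n\log n$ sampling bounds for isotropic frames and graph sparsification.

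## 1. Introduction

A crowdsourced ranking study collects comparisons from many workers who act independently. When the data are aggregated by HodgeRank [2], the sensitivity of the scores to noise is governed by the Fiedler value $\lambda_2$ of the sampled graph. Osting, Xiong, Xu and Yao [1] computed this value for uniform sampling, with or without replacement. If $m=p_0n\log n/2$ pairs are drawn from $n$ items and $p_0>1$, then
$$\frac{\lambda_2}{2m/n}\to a(p_0),\qquad\text{where } a\in(0,1)\text{ solves }\ p_0-1=ap_0(1-\log a). \tag{1}$$
The reason is that $\lambda_2$ is close to the minimal degree, which is the minimum of $n$ nearly independent scalar sums.

Uniform sampling is an idealization. Some pairs may be unavailable, one worker may answer many related questions, and the scores may be modelled through features. Moreover, [1] recommends a deterministic stage before the random one. In all these cases the information matrix is a fixed matrix plus a sum of independent matrices of low rank.

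The general tool for such sums is the matrix Chernoff inequality [8], which does not identify the constant. Already for uniform pairs it gives $a(p_0/2)$ in place of $a(p_0)$. At sample sizes of order $n\log n$, the constant is what distinguishes one scheme from another.

We therefore ask: (i) does every sampling scheme have something that plays the role of the minimal degree? and (ii) what replaces $a(p_0)$? Our answers are as follows.

i) For summands of rank $n^{o(1)}$, the smallest eigenvalue agrees to first order with the smallest diagonal entry in a basis chosen before sampling. Their common value is given by formula (4) below (Theorem 1).

ii) The rank condition is optimal, and the right basis need not be the vertex basis, even for graphs (Section 4).

iii) The Normal approximations proposed in [1] for sampling with and without replacement have rigorous counterparts for general isotropic designs (Corollary 1).

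**Outline.** Earlier results are discussed in Section 2. The model and the theorem appear in Section 3, followed by examples in Section 4 and closing remarks in Section 5. Appendix A contains the proofs.

## 2. Related Work

### 2.1. Special ensembles

The law (1) is due to [3] for Erdős–Rényi graphs and to [1] for sampling with replacement. Both proofs separate the degrees from the adjacency matrix and bound the latter by the method of [4]. Bandeira [5] compares the extreme eigenvalue with the extreme diagonal entry for a larger class of random Laplacians. Sen and Virág [6] determine the top eigenvalue of a random Toeplitz matrix by splitting its Fourier representation into short blocks and solving a large deviation problem on each. These are the closest precedents for our theorem. Each starts from a known coordinate system in which the problem localizes.

### 2.2. Matrix concentration

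General upper bounds go back to Rudelson [7]; see [8] for the Chernoff and Bernstein forms and [9] for their use in sparsification. For independent entries, bounds that are sharp up to constant factors are given in [10, 11].

The theory of intrinsic freeness [12, 13, 14] locates the spectral edge exactly when terms logarithmic in the dimension are negligible. Recent refinements include one-sided comparisons with Gaussian models [15] and strengthened Khintchine inequalities [16]. Our concern is the complementary regime, in which the logarithmic term is the leading one and its constant is generally non-Gaussian. To our knowledge, no two-sided first-order formula was available there for general low-rank sums.

### 2.3. Methods

We use matrix exchangeable pairs, as in [17], and the Chebyshev filtering familiar from the Lanczos method. Lemma 3 follows Marton's entropy method (see [20]) and is in the spirit of nonlinear large deviations [18, 19]. The new steps are the reduction to the ranges of individual samples (Lemma 1) and the construction of neighborhoods without coordinates (Lemma 2).

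## 3. Analysis of sampling methods

Throughout, $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean norm, and $C$ denotes universal constants.

### 3.1. Stability of HodgeRank

With $n+1$ items, the scores lie in the $n$-dimensional space $\mathbf 1^\perp$. A comparison of $i$ and $j$ adds $(e_i-e_j)(e_i-e_j)^T$ to the graph Laplacian. If $X$ is the restriction of the Laplacian to $\mathbf 1^\perp$, then HodgeRank solves a linear system with matrix $X$, and the Fiedler value is $\lambda_{\min}(X)$. The same description applies to any linear least squares problem.

### 3.2. Random sampling schemes

Let $n\ge2$ and $r\geq 1$. Let $B$ be any deterministic real symmetric $n\times n$ matrix, and let $Y_1,Y_2,\dots$ be finitely many independent real symmetric matrices. We consider
$$X=B+\sum_i(Y_i-\mathbb EY_i),\qquad \operatorname{rank}Y_i\le r,\quad \|Y_i\|\le R,\quad \Big\|\sum_i\mathbb EY_i^2\Big\|\le\sigma^2. \tag{2}$$
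The matrix Bernstein inequality gives $\mathbb E\|X-B\|\le C(\sigma\sqrt{\log n}+R\log n)$. Given a list of $M$ possible measurements, the model covers the following schemes.

1. *Sampling with replacement.* The $Y_i$ are $m$ independent draws from any distribution on the list.
2. *Sampling without replacement.* A uniform $m$-subset of the list is drawn. Its *Bernoulli model*, which keeps each measurement independently with probability $p=m/M$, has the form (2).
3. *Two-stage and batched sampling.* A deterministic first stage is included in $B$, and $Y_i$ collects all the answers of worker $i$, with arbitrary dependence among them.

### 3.3. A heuristic estimate of the minimal degree

For a unit vector $x$, we regard the scalar sum $x^TXx$ as the degree of $X$ in direction $x$. For $k\ge0$, put
$$q_x(k)=\sup_{\theta>0}\frac{-\log\mathbb E\,e^{-\theta x^TXx}-k}{\theta}. \tag{3}$$
By the scalar Chernoff bound, this degree falls below $q_x(k)$ with probability at most $e^{-k}$.

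If the degrees in $J$ orthogonal directions were independent, we would expect one of them to fall to its level $q_{x_j}(\log J)$. Choosing the worst family of directions suggests the estimate
$$d_*=\min_{1\le J\le n}\ \ \min_{x_1,\dots,x_J\ \text{orthonormal}}\ \ \max_{j\le J}\ q_{x_j}(\log J). \tag{4}$$
The minimum is attained, since $q_x(k)$ is lower semicontinuous in $x$. This reasoning ignores dependence. More seriously, it tests at most $n$ directions, whereas a net of the sphere has exponentially many.

### 3.4. Asymptotic analysis of the smallest eigenvalue

The estimate is nevertheless correct.

**Theorem 1.** *Let $X$ satisfy (2), and let $x_1,\dots,x_n$ be any orthonormal basis extending an optimal family in (4). Then*
$$\mathbb E\big|\lambda_{\min}(X)-d_*\big|+\mathbb E\Big|\min_{j\le n}x_j^TXx_j-d_*\Big|\le C\big(\sigma\sqrt{\log n}+R\log n\big)\Big(\frac{\log 2r}{\log n}\Big)^{1/12}.$$
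*The same holds for $m\ge\sqrt n$ samples drawn without replacement, with $\sigma$, $d_*$ and the basis computed from the Bernoulli model.*

Replacing $X$ by $-X$ gives the corresponding statement for the largest eigenvalue.

**Remark.** Start from any graph, for instance the output of a greedy stage. Suppose that independent workers each add $n^{o(1)}$ comparisons, using each item $O(1)$ times, and that the expected added degrees are $O(\log n)$. Then $R=O(1)$, and $Y_i^2\preceq RY_i$ gives $\sigma^2=O(\log n)$. Hence $\lambda_2=d_*+o(\log n)$ with high probability.

### 3.5. Isotropic designs

Let $v_1,\dots,v_M$ be unit vectors with $\frac1M\sum_av_av_a^T=I/n$. Let $X$ be the sum of $v_av_a^T$ over a uniform sample of size $m=\beta n\log n\ge\sqrt n$. Then $\mathbb EX=dI$, where $d=m/n$. Define
$$a_x=\frac{q_x(\log n)}d=\sup_{\theta>0}\frac{F_x(\theta)-1/\beta}{\theta},$$
where
$$F_x(\theta)=\begin{cases}-n\log\Big(\frac1M\sum_ae^{-\theta\langle v_a,x\rangle^2}\Big)&\text{with replacement},\\[4pt] -\frac n{m}\sum_a\log\big(1-p+pe^{-\theta\langle v_a,x\rangle^2}\big)&\text{without replacement}.\end{cases}$$

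**Corollary 1.** *Let $\eta=C(\beta^{-1/2}+\beta^{-1})(\log n)^{-1/12}$. For every finite family $T$ of unit vectors over which $xx^T$ averages to $I/n$,*
$$\min_{|x|=1}a_x-\eta\le\frac{\mathbb E\lambda_{\min}(X)}d\le\max_{x\in T}a_x+\eta.$$
*If a finite orthogonal group permutes the matrices $v_av_a^T$ and acts irreducibly on $\mathbb R^n$, then $|\mathbb E\lambda_{\min}(X)/d-\min_xa_x|\le\eta$.*

**Key Estimates.** With $\gamma(x)=\frac nM\sum_a\langle v_a,x\rangle^4$, the following hold up to an additive error of at most $1/(2\beta)$:
$$a_x\approx1-\sqrt{\frac{2(\gamma(x)-1/n)}\beta}\ \ \text{(with replacement)},\qquad a_x\approx1-\sqrt{\frac{2\gamma(x)(1-p)}\beta}\ \ \text{(without)}. \tag{5}$$
They are proved in Section A.4. The matrix Chernoff bound amounts to replacing $\gamma(x)$ by its largest possible value, $1$.

## 4. Examples

### 4.1. Uniform pairs

Take the vectors $(e_i-e_j)/\sqrt2$, sampled with replacement. The symmetric group acts irreducibly on $\mathbf 1^\perp$. Writing $e^{-\theta t^2/2}$ as a Gaussian average of $\cos\omega t$ gives, for bounded $\theta$,
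$$F_x(\theta)=2\sum_j\big(1-e^{-\theta x(j)^2/2}\big)+O(1/n),$$
where $x(j)$ are the coordinates of $x$. By concavity, the main term is at least $2(1-e^{-\theta/2})$, with asymptotic equality for the centered, normalized indicator of one item. With $p_0=2\beta>1$, the limit in Corollary 1 is $\sup_{t>0}(1-e^{-t}-1/p_0)/t=a(p_0)$, in agreement with (1). Since $\max_x\gamma(x)\to1/2$, estimate (5) also yields the expression $1-\sqrt{2/p_0}\sqrt{1-p}$ proposed in [1] for sampling without replacement.

### 4.2. Restricted pairs

Suppose that only the edges of a connected, edge-transitive cubic graph on $n+1$ vertices may be compared, and that they are sampled with replacement. Let $\mathcal L$ be its Laplacian on $\mathbf 1^\perp$. Every edge has effective resistance $n/M$, so the vectors $v_{ij}=\sqrt{M/n}\,\mathcal L^{-1/2}(e_i-e_j)$ form an isotropic design. Here $\lambda_{\min}(X)/d$ is the largest $c$ such that the sampled Laplacian dominates $c$ times its mean.

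Take $T$ to be the design itself. Since $\gamma(v_{ij})\ge n/M\to2/3$, for fixed $\beta$ we obtain
$$\mathbb E\lambda_{\min}(X)/d\le1-\sqrt{4/(3\beta)}+1/(2\beta)+o(1).$$
By a union bound, all vertex degrees are at least $1-\sqrt{1/\beta}-o(1)$ times their mean with high probability. For large $\beta$, the vertex degrees therefore give the wrong constant.

### 4.3. The rank condition is optimal

Let $1/\alpha$ be a positive integer, and fix $b$ with $(b-1)/3>8\alpha^{-1}\log b$. For $k\le K$, let
$$G_k=\sum_{a=2}^bg_{ka}(e_1e_a^T+e_ae_1^T),$$
where the $g_{ka}$ are independent and each is $K^{-1/2}$ times a sum of $K$ random signs. Let $G_k$ act on the $k$th factor of $(\mathbb R^b)^{\otimes K}$. Let $X$ be the sum of these operators, padded with zeros to dimension $n=b^{K/\alpha}$.

Then (2) holds with $r=n^\alpha$ and $\sigma\sqrt{\log n}+R\log n=O(K)$. The $K$ operators commute, so the second and fourth moments of $|g_k|$ give
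$$\mathbb E\lambda_{\min}(X)=-\sum_k\mathbb E|g_k|\le-K\sqrt{(b-1)/3}.$$
On the other hand, $\|G_k\|=|g_k|$ for every value of $g_k$, so each $x^TXx$ is a Rademacher sum of variance at most $K$. Thus $d_*$, and the expected minimal diagonal entry in any fixed basis, are at least $-K\sqrt{2\alpha^{-1}\log b}$. The gap is of order $K$, which is the full Bernstein scale.

## 5. Conclusion

For samples of rank $n^{o(1)}$, the logarithmic loss in matrix concentration is explained to first order by at most $n$ scalar sums. The minimal degree of a random graph is one example. Comparing sampling schemes at this order reduces to the deterministic problem (4).

The error in Theorem 1 is additive. It identifies the leading constant when the deviation is of the order of the Bernstein bound, and otherwise shows that the deviation is of smaller order. The exponent $1/12$ has not been optimized, and for uniform pairs [1] has a smaller error. It would be interesting to know whether $O(\sigma+R\sqrt{\log n})$ is attainable for bounded rank, and for which designs (4) can be computed efficiently.

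## Appendix A. Proof of Theorem 1

### A.1. Normalization and basic inequalities

We replace $X$ by $-X$ and study the largest eigenvalue. The quantities (3) and (4) become
$$u_x(k)=\inf_{\theta>0}\frac{k+\log\mathbb E\,e^{\theta x^TXx}}\theta,\qquad s_*=\max_J\ \max_{x_1,\dots,x_J}\ \min_ju_{x_j}(\log J).$$
Put $L=\log n$, $N=X-B$ and $\varepsilon=(\log(2r)/L)^{1/12}$. After scaling and shifting, we may assume
$$\|Y_i\|\le1/L,\qquad\sum_i\mathbb EY_i^2\preceq I/L,\qquad\lambda_{\max}(B)=0.$$
The required error bound is then $C\varepsilon$.

Let $P_a(A)$ be the spectral projection of $A$ for $(a,\infty)$. Let $X|_U$ be the compression of $X$ to a subspace $U$, and let $Y_i'$ be independent copies of the $Y_i$. We use the following standard facts.

**(I1)** The matrix Bernstein inequality [8] gives $\mathbb P(\|N\|>C_0)\le e^{-3L}$ for a universal $C_0$, and $\mathbb E\|N\|^2\le C$.

**(I2)** For independent matrices $0\preceq A_i\preceq bI$ and $t>0$, the matrix Chernoff bound [8] gives
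$$\mathbb E\exp\Big(\frac tb\Big\|\sum A_i\Big\|\Big)\le n\exp\Big(\frac{e^t-1}b\Big\|\sum\mathbb EA_i\Big\|\Big).$$
A nonnegative variable $V$ with $\mathbb Ee^V\le e^{3L}$ satisfies $(\mathbb EV^{3L})^{1/(3L)}\le CL$. Taking $t=1$, we see that $\|\sum Y_i^2\|$ has moment norm of order $3L$ at most $C/L$.

**(I3)** The function $u_x$ is concave and nondecreasing, with $u_x(0)=x^TBx$. Hence the scalar Bernstein bound gives
$$0\le u_x(k+k')-u_x(k)\le u_x(k')-u_x(0)\le C\big(\sqrt{k'/L}+k'/L\big).$$
In particular, $0\le s_*\le C$.

**(I4)** The entropy inequality is $\mathbb E_{\mathbb Q}f\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$. Let $\mathbb P_i$ be the law of $Y_i$. Since $e^z\le1+2z$ on $[0,1]$, every law $\mathbb Q_i$ and unit vector $x$ satisfy
$$\mathbb E_{\mathbb Q_i}|Y_ix|^2\le L^{-2}\,\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)+2\,\mathbb E|Y_ix|^2.$$

**(I5)** The Davis–Kahan inequality [21, Theorem VII.3.1] implies, for any orthogonal projection $\Pi$,
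$$\|P_{a+\delta}(A)\Pi\|\le\|P_a(A')\Pi\|+\|A-A'\|/\delta.$$

**(I6)** Let $f$ be the maximum of $x^TXx$ over a fixed compact set of unit vectors. The Efron–Stein inequality [20], evaluated at a maximizer $x$, gives
$$\operatorname{Var}f\le\mathbb E\sum_i\big(x^T(Y_i-Y_i')x\big)^2\le4\,\mathbb E\Big\|\sum Y_i^2\Big\|\le C/L.$$

**(I7)** For fixed matrices $Z_i$, independent signs $\xi_i$ and an integer $j\ge1$, the noncommutative Khintchine inequality [22, §9.8] gives
$$\mathbb E\Big\|\sum\xi_iZ_i\Big\|\le C\sqrt j\,\max\Big\{\operatorname{tr}\Big(\sum Z_iZ_i^T\Big)^j,\ \operatorname{tr}\Big(\sum Z_i^TZ_i\Big)^j\Big\}^{1/(2j)}.$$
By concentration for convex Lipschitz functions [20], the moment norm of order $k\geq 1$ of $\|\sum\xi_iZ_i\|$ exceeds its mean by at most $C\sqrt k\,\|\sum Z_iZ_i^T\|^{1/2}$.

By (I1) and (I3), the theorem is immediate unless $\varepsilon$ is smaller than a universal constant of our choice. We assume that it is. We repeatedly use
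$$L\ge\varepsilon^{-12}/2,\qquad \varepsilon^2L\ge L^{5/6}/2,\qquad \log r\le\varepsilon^{12}L.$$
By (I6), it suffices to prove
$$s_*-C\varepsilon\le\mathbb E\max_jx_j^TXx_j\qquad\text{and}\qquad\mathbb E\lambda_{\max}(X)\le s_*+C\varepsilon. \tag{A.1}$$

### A.2. The lower bound

Let $x_1,\dots,x_J$ be the optimal family. If $\log J\le2\varepsilon^2L$, then $x_1^TBx_1\ge s_*-C\varepsilon$ by (I3), and we are done. Otherwise put $k=\log J-\varepsilon^2L$.

**Tilting.** Let $\zeta_j=x_j^TNx_j$ and $\psi_j(\theta)=\log\mathbb Ee^{\theta\zeta_j}$. The relative entropy of the exponential tilt is $H_j(\theta)=\theta\psi_j'(\theta)-\psi_j(\theta)$. It is continuous and nondecreasing, and vanishes at $0$.

Let $\theta_j$ be the largest $\theta\le L/\varepsilon$ with $H_j(\theta)\le k$. Either $H_j(\theta_j)=k$ or $\theta_j=L/\varepsilon$. In both cases,
$$x_j^TBx_j+\psi_j'(\theta_j)\ge u_{x_j}(k)-\frac{k-H_j(\theta_j)}{\theta_j}\ge s_*-C\varepsilon.$$

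Under the density $\Lambda_j=e^{\theta_j\zeta_j-\psi_j(\theta_j)}$, the $Y_i$ remain independent, and (I4) gives $\operatorname{Var}\zeta_j\le3/L$. So the event $E_j=\{|\zeta_j-\psi_j'(\theta_j)|\le\sqrt{6/L}\}$ satisfies $\mathbb E\Lambda_j1_{E_j}\ge1/2$. On $E_j$ we have
$$x_j^TXx_j\ge s_*-C\varepsilon,\qquad\Lambda_j\le e^{k+\sqrt{6L}/\varepsilon}\le Je^{-\varepsilon^2L/2}. \tag{A.2}$$

**Weak dependence.** The density $\Lambda_j$ is a product over $i$ of factors with mean one. The $i$th factor is a function of $x_j^TY_ix_j$ with Lipschitz constant at most $(L/\varepsilon)e^{2/\varepsilon}$. Put $W_i=Y_i'-Y_i$. Expressing the covariance of two factors through independent copies, we obtain $\mathbb E\Lambda_j\Lambda_l\le e^{c_{jl}}$, where
$$c_{jl}=\frac{L^2e^{4/\varepsilon}}{2\varepsilon^2}\sum_i\mathbb E\,|x_j^TW_ix_j|\,|x_l^TW_ix_l|.$$
Let $\Gamma$ project onto the span of the family. The matrix $\Gamma W_i\Gamma$ has rank at most $2r$, so comparing its nuclear and Frobenius norms gives
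$$\Big(\sum_j|x_j^TW_ix_j|\Big)^2\le2r\operatorname{tr}(\Gamma W_i^2).$$
Since $\sum\mathbb EW_i^2\preceq2I/L$, it follows that
$$\sum_{j,l}c_{jl}\le2rL\varepsilon^{-2}e^{4/\varepsilon}J\le Je^{\varepsilon^2L/2}.$$

Now let $S=J^{-1}\sum_j\Lambda_j1_{E_j}$, so that $\mathbb ES\ge1/2$. Pairs with $c_{jl}\le1$ contribute at most $e$ to $\mathbb ES^2$. There are at most $Je^{\varepsilon^2L/2}$ other pairs, and by (A.2) they contribute at most $1$. Hence $\mathbb P(S>0)\ge1/16$. Together with (A.2), (I6) and Chebyshev's inequality, this proves the first half of (A.1).

### A.3. The upper bound

Let $U$ be the spectral subspace of $B$ for $[-1/\varepsilon,0]$. If a unit vector $x$ has component $z$ in $U^\perp$, then, using $\lambda_{\max}(X|_U)\ge-\|N\|$,
$$x^TXx\le\lambda_{\max}(X|_U)+4\|N\||z|-|z|^2/\varepsilon\le\lambda_{\max}(X|_U)+4\varepsilon\|N\|^2.$$
Compression preserves our bounds on the $Y_i$ and does not increase $s_*$. By (I1), we may therefore assume that $\|B\|\le1/\varepsilon$. We keep $L$ and $\varepsilon$ unchanged, so the dimension now satisfies $n\le e^L$.

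For $y\ge0$, let $\Pi(Y,y)$ project onto the eigenvectors of $Y$ whose eigenvalues exceed $y$ in absolute value. Define a measure $\nu$ on nonzero projections of rank at most $r$ by
$$\int f\,d\nu=L\sum_i\mathbb E\int_0^{\|Y_i\|}f(\Pi(Y_i,y))\,2y\,dy.$$
Then
$$\int\Pi\,d\nu=L\sum_i\mathbb EY_i^2\preceq I,\qquad\int d\nu=L\sum_i\mathbb E\|Y_i\|^2\le n. \tag{A.3}$$

The first lemma says that large eigenvalues must be visible from the range of a fresh sample.

**Lemma 1.** *Let $s\ge0$ and let $C_1$ be a universal constant. If*
$$\int\mathbb P\big(\|P_s(X)\Pi\|>C_1\varepsilon\big)\,d\nu(\Pi)\le\varepsilon^2,$$
*then $\mathbb E\lambda_{\max}(X)\le s+C\varepsilon$.*

*Proof.* Put $\theta=L/\varepsilon$ and
$$\Phi(A)=\theta^{-1}\log\big(e^{\theta(s+5\varepsilon)}+\operatorname{tr}e^{\theta A}\big).$$
This function is convex, dominates $\lambda_{\max}$, and satisfies $\Phi(B)\le s+7\varepsilon$. Its gradient $\rho(A)$ is positive semidefinite with trace at most $1$.

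Let $X^i=X+W_i$. By convexity and exchangeability,
$$\mathbb E\Phi(X)-\Phi(B)\le\mathbb E\operatorname{tr}(\rho(X)N)=\frac12\sum_i\mathbb E\operatorname{tr}\big[(\rho(X^i)-\rho(X))W_i\big]. \tag{A.4}$$

**The Hessian.** Let $\mathcal H$ be the Hessian of $\Phi$ at $A$. In an eigenbasis of $A$, with eigenvalues $\lambda_k$ for $A$ and $\rho_k$ for $\rho=\rho(A)$,
$$\mathcal H[Z,Z]\le\sum_{k,l}\frac{\rho_k-\rho_l}{\lambda_k-\lambda_l}Z_{kl}^2\le2\sum_k\rho_k\sum_{l:\lambda_l\le\lambda_k}\min\Big(\theta,\frac1{\lambda_k-\lambda_l}\Big)Z_{kl}^2.$$
Here the quotient means $\theta\rho_k$ when $\lambda_k=\lambda_l$. If $\lambda_k\le s+2\varepsilon$, then $\rho_k\le e^{-3L}$. For the other $k$, split the inner sum at $\lambda_l=s+\varepsilon$. With $P=P_{s+\varepsilon}(A)$, this yields
$$\mathcal H[Z,Z]\le2\theta\operatorname{tr}(\rho ZPZ)+\frac2\varepsilon\operatorname{tr}(\rho Z^2)+2\theta e^{-2L}\|Z\|^2. \tag{A.5}$$

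**One replacement.** Let $y_i$ be the least $y\ge0$ with $\|P_s(X^i)\Pi(Y_i,y)\|\le C_1\varepsilon$. Define $y_i'$ in the same way from $X$ and $Y_i'$. The matrix $X^i$ is independent of $Y_i$ and has the law of $X$, and $X$ is independent of $Y_i'$. The hypothesis therefore says that
$$L\sum_i\mathbb Ey_i^2=L\sum_i\mathbb Ey_i'^2\le\varepsilon^2. \tag{A.6}$$

Let $A=X+tW_i$ with $t\in[0,1]$. By (I5), $\|P\,\Pi(Y_i,y_i)\|\le C_1\varepsilon+2/(\varepsilon L)\le C\varepsilon$. Splitting $Y_i$ at the level $y_i$ gives $|PY_iz|\le C\varepsilon|Y_iz|+y_i|z|$ for all $z$. Hence
$$Y_iPY_i\preceq C\varepsilon^2Y_i^2+2y_i^2I,\qquad Y_i^2PY_i^2\preceq L^{-2}\big(C\varepsilon^2Y_i^2+2y_i^2I\big),$$
and likewise for $Y_i'$. Put
$$V_i=Y_i^2+Y_i'^2,\qquad g_i(t)=\operatorname{tr}\big(\rho(X+tW_i)V_i\big),$$
$$\alpha_i=\theta\big(y_i^2+y_i'^2+e^{-2L}(\|Y_i\|^2+\|Y_i'\|^2)\big).$$
The form $\mathcal H$ is positive semidefinite, and $\theta\varepsilon^2=\varepsilon L\ge1/\varepsilon$. So (A.5) gives
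$$\mathcal H[W_i,W_i]\le C(\varepsilon Lg_i+\alpha_i),\qquad\mathcal H[V_i,V_i]\le CL^{-2}(\varepsilon Lg_i+\alpha_i).$$
By Cauchy–Schwarz, $dg_i/dt=\mathcal H[W_i,V_i]\le C(\varepsilon g_i+\alpha_i/L)$. Gronwall's inequality then gives $g_i(t)\le C(g_i(0)+\alpha_i/L)$. Consequently,
$$\operatorname{tr}\big[(\rho(X^i)-\rho(X))W_i\big]=\int_0^1\mathcal H[W_i,W_i]\,dt\le C\big(\varepsilon Lg_i(0)+\alpha_i\big).$$
Finally, $\sum_i\mathbb Eg_i(0)\le C/L$ by (I2), and $\sum_i\mathbb E\alpha_i\le C\varepsilon$ by (A.3) and (A.6). Substitution in (A.4) completes the proof. $\square$

Next we attach a deterministic neighborhood to each projection. Set
$$h=\lceil2\varepsilon^{-1}\log(2/\varepsilon)\rceil,\qquad t=h\varepsilon^{-4},\qquad\kappa=e^{-t},\qquad\ell=\log r+h\log(9/\kappa).$$
Since $\varepsilon$ is small,
$$h\ell\le h\varepsilon^{12}L+2h^3\varepsilon^{-4}\le\varepsilon^4L. \tag{A.7}$$

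**Lemma 2.** *To each nonzero projection $\Pi$ of rank at most $r$ one can measurably assign a deterministic projection $\widehat\Pi\succeq\Pi$ with the following properties.*

*(a) We have $\operatorname{rank}\widehat\Pi\le e^\ell$ and $\int\widehat\Pi\,d\nu\preceq e^\ell I$.*

*(b) For each $\Pi$, with probability at least $1-2e^{-3L}$, we have $\|N\|\le C_0$ and, for all $s\in[0,1/\varepsilon]$,*
$$\lambda_{\max}(X|_{\operatorname{ran}\widehat\Pi})\le s\quad\Longrightarrow\quad\|P_{s+3\varepsilon}(X)\Pi\|\le C\varepsilon.$$

*Proof.* **Construction.** The positive map
$$\mathcal S(Z)=\varepsilon^2BZB+L\sum_i\mathbb E\,Y_iZY_i$$
satisfies $\mathcal S(I)\preceq2I$, and $\operatorname{tr}\mathcal S(Z)\le2\operatorname{tr}Z$ for $Z\succeq0$. Starting from $\Pi_0=D_0=\Pi$, define
$$D_{j+1}=P_\kappa\big(\Pi_j^\perp\mathcal S(\Pi_j)\Pi_j^\perp\big),\qquad\Pi_{j+1}=\Pi_j+D_{j+1},\qquad\widehat\Pi=\Pi_h,$$
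where $\Pi_j^\perp=I-\Pi_j$. Then
$$\Pi_{j+1}^\perp\mathcal S(\Pi_j)\Pi_{j+1}^\perp\preceq\kappa I. \tag{A.8}$$
For $A\succeq0$ we have $\Pi_j^\perp A\Pi_j^\perp\preceq2A+2\Pi_jA\Pi_j$. Hence
$$\Pi_{j+1}\preceq\kappa^{-1}\big(2\mathcal S(\Pi_j)+5\Pi_j\big).$$
Each step thus multiplies the bounds on $\operatorname{tr}\Pi_j$ and on $\|\int\Pi_j\,d\nu\|$ by at most $9/\kappa$. With (A.3), this proves (a).

**Long jumps are small.** Let $\mathcal T(A)=\sum_{j<h}\Pi_{j+1}^\perp AD_j$. For symmetric $A$,
$$\mathcal T(A)\mathcal T(A)^T=\sum_{j<h}\Pi_{j+1}^\perp AD_jA\Pi_{j+1}^\perp,\qquad\mathcal T(A)^T\mathcal T(A)\preceq h\sum_{j<h}D_jA^2D_j.$$
By (A.8), $\|\mathcal T(B)\|^2\le h\kappa/\varepsilon^2\le\varepsilon^4$. The matrices $Z_i=\mathcal T(Y_i)$ satisfy
$$\|Z_i\|^2\le h/L^2,\qquad\Big\|\sum\mathbb EZ_iZ_i^T\Big\|\le h\kappa/L.$$

Put $\sigma_1^2=\|\sum Z_iZ_i^T\|$ and $\sigma_2^2=\|\sum Z_i^TZ_i\|\le h\|\sum Y_i^2\|$. By (I2), $\mathbb E\exp(tL^2\sigma_1^2/h)\le e^{2L}$. So the moment norms of order $3L$ of $\sigma_1$ and $\sigma_2$ are at most $C\varepsilon^2/\sqrt L$ and $C\sqrt{h/L}$, respectively.

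Since $Z_i=Z_i\widehat\Pi$, we also have $\operatorname{tr}\sum Z_iZ_i^T=\operatorname{tr}\sum Z_i^TZ_i\le e^\ell\sigma_2^2$. Apply (I7) with $j=\lceil\ell\rceil$, conditionally on the $Y_i$. The conditional moment norm of order $3L$ of $\|\sum\xi_iZ_i\|$ is then at most
$$C\sqrt\ell\,(\sigma_1+\sigma_2)+C\sqrt L\,\sigma_1.$$
By symmetrization and (A.7), the moment norm of order $3L$ of $\|\mathcal T(N)\|$ is at most $C\varepsilon^2$. Markov's inequality and (I1) show that
$$\|\mathcal T(X)\|\le C\varepsilon^2\qquad\text{and}\qquad\|N\|\le C_0$$
with probability at least $1-2e^{-3L}$. We work on this event.

**Polynomial filtering.** The matrix $X'=X-\mathcal T(X)-\mathcal T(X)^T$ is block tridiagonal with respect to $D_0,\dots,D_h,\widehat\Pi^\perp$. Thus $(X')^j\Pi=(\widehat\Pi X'\widehat\Pi)^j\Pi$ for $j\le h$.

If $\lambda_{\max}(X|_{\operatorname{ran}\widehat\Pi})\le s$, then the compression of $X'$ has spectrum in $[-2/\varepsilon,s+\varepsilon]$. Let $f$ be the Chebyshev polynomial of degree $h$ rescaled to this interval. Then $\|f(X')\Pi\|\le1$. The interval has length at most $4/\varepsilon$, so
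$$f\ge\tfrac12(1+\varepsilon)^h\ge1/\varepsilon\quad\text{on }[s+2\varepsilon,\infty).$$
Therefore $\|P_{s+2\varepsilon}(X')\Pi\|\le\varepsilon$, and (I5) gives (b). $\square$

On a subspace of this dimension, the scalar Chernoff exponent suffers no first-order loss.

**Lemma 3.** *Let $U$ be a deterministic subspace of dimension at most $e^\ell$, and let $0\le k\le2L$. If $u_x(k)\le s$ for all unit $x\in U$, then, for a universal $C_2$,*
$$\mathbb P\big(\lambda_{\max}(X|_U)>s+C_2\varepsilon\big)\le e^{-k-\varepsilon^2L}.$$

*Proof.* Suppose not, and let $\mathbb Q$ be the law of $(Y_i)$ conditioned on this event. Let $\mathbb Q_i$ be the conditional law of $Y_i$ under $\mathbb Q$ given its predecessors, and put $K=\sum_i\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)$. The chain rule gives $\mathbb E_{\mathbb Q}K\le k+\varepsilon^2L$. By Markov's inequality, the event $G=\{K\le k+2\varepsilon^2L\}$ has $\mathbb Q(G)\ge\varepsilon^2/3$.

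Write $N=H+M$, where $H=\sum_i(\mathbb E_{\mathbb Q_i}Y_i-\mathbb EY_i)$ and $M$ is the final value of a $\mathbb Q$-martingale. Summing the entropy inequality over $i$ gives
$$\theta x^THx\le K+\log\mathbb Ee^{\theta x^TNx}$$
simultaneously for all $x$ and $\theta>0$. On $G$, (I3) now shows that every unit $x\in U$ satisfies
$$x^T(B+H)x\le u_x(K)\le s+C\varepsilon.$$

The increments of $M|_U$ have norm at most $2/L$. On $G$, its predictable quadratic variation has norm at most $K/L^2+2/L\le5/L$, by (I4).

The matrix Freedman inequality [23] states the following. For a martingale in dimension $D$ with increments of norm at most $b$, the probability that its largest eigenvalue reaches $z$ while its predictable variation has norm at most $v$ is at most $D\exp(-z^2/(2v+2bz/3))$. Hence, by (A.7),
$$\mathbb Q\big(G,\ \lambda_{\max}(M|_U)\ge\varepsilon\big)\le e^{\ell-\varepsilon^2L/12}<\varepsilon^2/3.$$
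So $\lambda_{\max}(X|_U)\le s+(C+1)\varepsilon$ with positive $\mathbb Q$-probability. For $C_2=C+1$, this contradicts the definition of $\mathbb Q$. $\square$

*Proof of the upper bound in (A.1).* For each integer $0\le k\le\lceil L\rceil$, take a maximal orthonormal family of vectors with $u_x(k)>s_*$. Let $\Gamma_k$ project onto its span. By the definition of $s_*$, the family has fewer than $\lceil e^k\rceil$ members. Thus $\operatorname{tr}\Gamma_k<e^k$ and $\Gamma_0=0$. By maximality, every unit $x\in\ker\Gamma_k$ has $u_x(k)\le s_*$.

Given $\Pi$, let $k(\Pi)$ be the largest $k$ in this range with $\|\Gamma_k\widehat\Pi\|\le\varepsilon^2$. Let $U$ be the range of $\Gamma_{k(\Pi)}^\perp\widehat\Pi$. Every unit vector in $\operatorname{ran}\widehat\Pi$ lies within $2\varepsilon^2$ of a unit vector in $U$. When $\|N\|\le C_0$ we have $\|X\|\le2/\varepsilon$, and therefore
$$\lambda_{\max}(X|_{\operatorname{ran}\widehat\Pi})\le\lambda_{\max}(X|_U)+8\varepsilon.$$
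With $s=s_*+(C_2+11)\varepsilon$, Lemmas 2 and 3 give
$$\mathbb P\big(\|P_s(X)\Pi\|>C\varepsilon\big)\le e^{-k(\Pi)-\varepsilon^2L}+2e^{-3L}. \tag{A.9}$$
For $k<\lceil L\rceil$, Lemma 2(a) yields
$$\nu\{k(\Pi)=k\}\le\varepsilon^{-4}\int\operatorname{tr}(\Gamma_{k+1}\widehat\Pi)\,d\nu\le\varepsilon^{-4}e^{\ell+k+1}.$$
The projections with $k(\Pi)=\lceil L\rceil$ have total mass at most $n$. So the $\nu$-integral of (A.9) is at most
$$e^{-\varepsilon^2L}\big((L+1)\varepsilon^{-4}e^{\ell+1}+1\big)+2e^{-2L}\le\varepsilon^2.$$
Lemma 1 now gives the second half of (A.1). This proves Theorem 1 for independent summands. $\square$

### A.4. Sampling without replacement and isotropic designs

We return to the notation and scaling of Section 3, keeping $L=\log n$.

*Proof of the last assertion of Theorem 1.* Order the list uniformly at random, and let $m'\sim\mathrm{Bin}(M,p)$ be independent of the ordering. The first $m$ and the first $m'$ elements couple the two models. The difference of the two matrices is, up to sign, a sum of $j=|m-m'|$ elements drawn without replacement, and $\mathbb Ej\le\sqrt m$.

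Hoeffding's comparison theorem says that the expectation of a convex function of such a sum does not decrease when the elements are drawn with replacement. We may therefore bound the expected norm using independent draws $Y_1,\dots,Y_j$.

Since $\|\mathbb EY_1\|^2\le\|\mathbb EY_1^2\|\le\sigma^2/m$, their means contribute at most $\sigma$. By symmetrization and (I7), the centered part contributes at most $C\sqrt L\,(\mathbb E\|\sum_{i\le j}Y_i^2\|)^{1/2}$. Apply (I2) with $t=\frac12\log m\ge L/4$, use Jensen's inequality, and average over $j$:
$$\mathbb E\Big\|\sum_{i\le j}Y_i^2\Big\|\le\frac{R^2L+\sqrt m\,(\mathbb Ej)\,\sigma^2/m}t\le4\Big(R^2+\frac{\sigma^2}L\Big).$$
The two models thus differ by at most $C(\sigma+R\sqrt L)$ in expected norm, which is within the stated error. $\square$

*Proof of Corollary 1.* Here $r=R=1$ and $\sigma^2=d$. By adjusting $C$, we may assume that $n$ is large. Since $q_x$ is nonincreasing, $d_*\ge\min_xq_x(L)$, which gives the lower bound.

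For the upper bound, let $J=\lceil n/L\rceil$. By averaging over $T$, choose $z_1,\dots,z_J\in T$ successively so that the projection of $z_j$ onto the span of its predecessors has squared norm at most $(j-1)/n\le1/L$. Gram–Schmidt produces orthonormal vectors $x_j$ with $|x_j-z_j|\le2/\sqrt L$.

By Hölder's inequality, the functional in (3) is superadditive in the random variable $x^TXx$. Since $B=dI$, we have $x^TXx-z^TXz=(x-z)^T(X-B)(x+z)$ for unit vectors $x,z$. Bernstein's bound for this difference gives
$$|q_x(k)-q_z(k)|\le C|x-z|(\sigma\sqrt k+Rk).$$
Combining this with (I3) and $L-\log J\le\log L$, we obtain
$$d_*\le\max_{z\in T}q_z(L)+C(\sigma\sqrt L+RL)\sqrt{(\log L)/L}.$$
Theorem 1 gives the upper bound.

In the irreducible case, take $T$ to be the orbit of a minimizer of $a_x$. The average of $xx^T$ over $T$ is a symmetric matrix of trace one that commutes with the group, so it equals $I/n$. Since $a_x$ is constant on $T$, the two bounds match. $\square$

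*Proof of the Key Estimates (5).* In the independent models, $x^TXx$ is a sum of independent variables with values in $[0,1]$. Its variance $V$ equals $d(\gamma(x)-1/n)$ with replacement and $d(1-p)\gamma(x)$ in the Bernoulli model.

Let $\psi(\theta)=\log\mathbb Ee^{\theta(d-x^TXx)}$. Then $|\psi'''|\le\psi''$, so
$$\frac{V\theta^2}{2+\theta}\le V(e^{-\theta}-1+\theta)\le\psi(\theta)\le V(e^\theta-1-\theta).$$
Optimizing in $\theta$ gives
$$\sqrt{2Vk}-k/2\le d-q_x(k)\le\sqrt{2Vk}+k/3.$$
Take $k=L=d/\beta$ and divide by $d$. $\square$
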